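# What Is a Quantum Output Worth under Entanglement-Assisted Differential Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement-assisted quantum differential privacy (EA-QDP), introduced by Li, Guan and Ying, protects a quantum state against an adversary who keeps a system entangled with it. Mechanisms that release only a measurement outcome meet this requirement at no extra cost, whereas mechanisms with a quantum output generally need more noise. We ask how useful a quantum output remains for learning about the data once this noise has been added.

The answer depends on whether the noise is unital. Let $\mathcal E$ be an $\varepsilon$-EA-QDP mechanism with input dimension $d$, and let $\kappa$ be the condition number of $\mathcal E(I)$. We construct an equally private one-bit measurement that reproduces every collective observable on $n$ outputs of $\mathcal E$, with the same mean and no larger variance, from $2e^\varepsilon\sqrt{\min\{d,e^\varepsilon\kappa\}}\,n$ copies. For unital mechanisms the overhead is independent of the dimension and tends to $2$ as $\varepsilon\to0$, and we prove that $2$ is optimal. For non-unital mechanisms the square root is necessary. We give an estimation task that a damping mechanism solves with $\Theta(d/\varepsilon^2)$ copies, while all unital mechanisms and all private measurements, even adaptive ones, need $\Omega(d^{3/2}/\varepsilon^2)$.

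## 1. Introduction

Quantum data can be much more useful when they are stored than when they are measured on arrival. An analyst who holds the states can measure them jointly and can choose the measurement after a question has been posed. If the data are sensitive, each state must first pass through a privacy mechanism, and it is unclear how much of this benefit survives.

Quantum local differential privacy (QLDP) [2] requires all outputs of a mechanism to be hard to distinguish. Li, Guan and Ying [1] showed that this guarantee can fail against an adversary who holds a system entangled with the input, and they proposed EA-QDP as a remedy. They observed that mechanisms with a classical output are immune to the attack, but set them aside because they destroy coherence. They recommended the depolarizing channel, which has the best fidelity at each EA-QDP level.

Fidelity does not tell us how well an analyst can learn from many privatized states. This leaves three questions. *Can a quantum output that resists entanglement attacks be more informative than an equally private measurement? By how much? Which kind of noise achieves the most?*

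We answer these questions by counting how many measurement reports can stand in for one quantum output. Our contributions are as follows.

1. **A replacement theorem.** Every EA-QDP mechanism can be replaced by a fixed one-bit measurement, at an explicit cost in sample size (Theorem 1). The guarantee holds for all sample sizes, input states and collective observables at once.
2. **The exact gain of unital noise.** At high privacy, the output of a unital mechanism is worth at most two reports in any dimension, and this constant is optimal (Theorem 2). The upper bound covers all Pauli mechanisms.
3. **An unbounded gain from non-unital noise.** A damping mechanism gains a factor of order $\sqrt d$, which is the largest possible (Theorem 3). It does so against adaptive measurements and against every unital mechanism.

Sec. 2 gives background and Sec. 3 defines the model. Sec. 4 works through a qubit example, and Sec. 5 states the results. Sec. 6 discusses related work and Sec. 7 concludes. Complete proofs are in the appendix.

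## 2. Preliminaries

*Notation.* All spaces are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $D(\cdot\|\cdot)$ for relative entropy. Throughout, $\varepsilon>0$ and
$$\gamma=e^\varepsilon,\qquad t=\frac{\gamma-1}{\gamma+1}.$$

*Mechanisms.* A mechanism $\mathcal E$ is a channel from a $d$-dimensional system $S$ to an arbitrary output system. Its adjoint is $\mathcal E^\dagger$ and its Choi matrix is $J_{\mathcal E}=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal E(|i\rangle\langle j|)$. Let $\kappa=\kappa(\mathcal E)$ be the ratio of the largest to the smallest nonzero eigenvalue of $\mathcal E(I)$. We call $\mathcal E$ *unital* if it maps the maximally mixed input to the maximally mixed output, in which case $\kappa=1$.

**Definition 1 (EA-QDP [1]).** A mechanism $\mathcal E$ is $\varepsilon$-EA-QDP if
$$(\mathcal I_R\otimes\mathcal E)(\rho_{RS})\le\gamma\,(\mathcal I_R\otimes\mathcal E)(\rho'_{RS})$$
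for every reference system $R$ and all states with $\rho_R=\rho'_R$.

By [1, Theorem 3], this holds if and only if some $\omega\ge0$ satisfies
$$I\otimes\omega\le J_{\mathcal E}\le\gamma\,I\otimes\omega. \tag{1}$$
That theorem is stated for equal input and output spaces. The general case follows by embedding both in a common space, since both conditions are preserved under composition with channels.

Condition (1) gives $\omega\le\mathcal E(\rho)\le\gamma\omega$ for every state $\rho$. We may therefore restrict the output to the support of $\omega$ and assume $\omega>0$. Compressing an observable to this support preserves its mean and cannot increase its variance.

*Private measurements.* A measurement $\mathcal M=\{M_y\}$ is *$\varepsilon$-private* if $\lambda_{\max}(M_y)\le\gamma\lambda_{\min}(M_y)$ for all $y$. For measurements this is equivalent both to $\varepsilon$-QLDP and to $\varepsilon$-EA-QDP [1, Sec. 5.2]. Taking $q_y$ to be the midpoint of the spectrum of $M_y$, we can write
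$$M_y=q_y(I+tB_y),\qquad\|B_y\|\le1,\qquad\sum_yq_y\le\frac1{1-t}. \tag{2}$$
A *one-bit measurement* draws a seed $x$ independently of the data. It then releases $x$ and a bit $b=\pm1$ with probability $\frac12(1+bt\operatorname{Tr}\rho B(x))$, where $B(x)$ is a Hermitian contraction. This is a binary measurement followed by randomized response, and it is $\varepsilon$-private.

*A weighted inner product.* For $\sigma>0$ and Hermitian $T,T'$, put
$$\langle T,T'\rangle_\sigma=\operatorname{Tr}(\sigma^{1/2}T\sigma^{1/2}T').$$
This real inner product is multiplicative under tensor products. Its norm increases with $\sigma$, by operator monotonicity of the square root. The AM–GM inequality in an eigenbasis of $\sigma$ gives $\|T\|_\sigma^2\le\operatorname{Tr}\sigma T^2$.

## 3. Estimation Model

*The quantum analyst.* Each of $n$ users holds a copy of an unknown state $\rho$ and releases $\mathcal E(\rho)$. The analyst measures an arbitrary observable $T$ on all $n$ outputs. Let $\mu_T(\rho)$ and $v_T(\rho)$ be its mean and variance in the state $\mathcal E(\rho)^{\otimes n}$.

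*The classical analyst.* Each of $N$ users applies an $\varepsilon$-private measurement $\mathcal M$ to a copy of $\rho$. The analyst computes a real function $f$ of the $N$ reports.

**Definition 2 (Quantum gain).** The reports *reproduce* $T$ if some $f$ satisfies
$$\mathbb E_\rho f=\mu_T(\rho),\qquad\operatorname{Var}_\rho f\le v_T(\rho)\qquad\text{for all }\rho.$$
The *quantum gain* $G_\varepsilon(\mathcal E)$ is the infimum of the numbers $C$ with the following property. There is one $\varepsilon$-private measurement such that, for every $n$, its $\lceil Cn\rceil$ reports reproduce every observable on $n$ outputs.

The measurement is fixed before the observable is known, just as the mechanism is.

## 4. Motivating Example: A Depolarized Qubit

Suppose that an analyst wants the component $u\cdot r$ of the Bloch vector $r$ of a qubit, where the unit vector $u$ is chosen after the data have been released.

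The depolarizing channel shrinks $r$ by a factor $p$. Measuring its output along $u$ gives an unbiased estimator with second moment $1/p^2$. QLDP permits $p=t$, while EA-QDP permits only $p=(\gamma-1)/(\gamma+3)$ [1].

Alternatively, a user can measure along a random coordinate axis $j$ and apply randomized response. The estimator $3u_jb/t$ is unbiased and has second moment $3/t^2$.

| Release | Second moment as $\varepsilon\to0$ |
|---|---|
| Depolarizing channel, calibrated by QLDP | $4/\varepsilon^2$ |
| One-bit measurement | $12/\varepsilon^2$ |
| Depolarizing channel, calibrated by EA-QDP | $16/\varepsilon^2$ |

Guarding against entanglement reverses the ranking. We now determine how far this effect extends to other mechanisms and to collective observables.

## 5. The Gain of a Quantum Output

### 5.1 Replacing a Mechanism by a Measurement

**Theorem 1 (Replacement theorem).** *Let $\mathcal E$ be $\varepsilon$-EA-QDP, and put*
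$$C=2e^\varepsilon\sqrt{\min\{d,\ e^\varepsilon\kappa(\mathcal E)\}}.$$
*There is an $\varepsilon$-private one-bit measurement $\mathcal M$ with the following property. For all $n$ and all $N\ge Cn$, there is a linear map $T\mapsto f_T$ from observables on $n$ outputs to functions of $N$ reports such that*
$$\mathbb E_\rho f_T=\mu_T(\rho),\qquad\operatorname{Var}_\rho f_T\le\frac{Cn}{N}\,v_T(\rho)\qquad\text{for all }\rho.$$
*In particular, $G_\varepsilon(\mathcal E)\le C$.*

The proof uses two lemmas. The first bounds the total sensitivity of the output to the input.

**Lemma 1 (Sensitivity bound).** *Let $\omega$ satisfy (1) and let $w=\operatorname{Tr}\omega$. Let $e_0=I/\sqrt w,e_1,\dots,e_r$ be a basis of the Hermitian output operators that is orthonormal for $\langle\cdot,\cdot\rangle_\omega$. Then $A_k=\mathcal E^\dagger(e_k)$ satisfy*
$$\sum_{k=1}^rA_k^2\le h^2I,\qquad h^2:=(\sqrt\gamma-1)^2\sqrt{\min\{d,\gamma\kappa\}}.$$

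The second lemma packs such a family of observables into one random binary measurement. It is a dual form of the noncommutative Khintchine inequality.

**Lemma 2 (Rounding).** *If $A_1,\dots,A_r$ are Hermitian and $\sum_kA_k^2\le I$, then there are Hermitian contractions $B(x)$, $x\in\{\pm1\}^r$, with $\mathbb E_x[x_kB(x)]=A_k/\sqrt2$ for uniform $x$ and all $k$.*

*Sketch of proof of Theorem 1.* The lemmas give a measurement whose rescaled reports $bx_k$ estimate all output coordinates without bias. This reproduces observables on one output with variance inflated by at most $C$. We tensorize the estimator and average it over all sets of $n$ reports. A term involving $j$ users loses a factor $C^j$ in the first step and gains $(N/n)^j$ in the second.

**Corollary 1 (Estimation, testing and relative entropy).** *Let $\mathcal M$ and $C$ be as in Theorem 1.*

1. *Any vector-valued estimator based on a measurement of $n$ outputs is matched by an estimator based on $\lceil Cn\rceil$ reports, with the same mean and no larger covariance matrix for every $\rho$.*
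2. *Any promise problem decided with error at most $1/3$ from $n$ outputs is decided with error at most $1/3$ from $\lceil27Cn\rceil$ reports.*
3. *For all states, $D(\mathcal E(\rho)\|\mathcal E(\rho'))\le C\,D(\mathcal M(\rho)\|\mathcal M(\rho'))$.*

*Remark 1 (Classical data).* If $\mathcal E(\rho)$ depends only on the diagonal of $\rho$, the proof gives $C=2e^\varepsilon$ for every $\kappa$. At fixed $\varepsilon$, a large gain therefore requires both quantum data and non-unital noise.

### 5.2 Unital Noise: A Factor of Exactly Two

**Theorem 2 (Optimal gain of unital mechanisms).** *Let $G^{\rm u}(\varepsilon)$ be the supremum of $G_\varepsilon(\mathcal E)$ over all unital $\varepsilon$-EA-QDP mechanisms in all dimensions. Then*
$$2e^{-2\varepsilon}\le G^{\rm u}(\varepsilon)\le2e^{3\varepsilon/2},\qquad\text{so}\qquad\lim_{\varepsilon\to0}G^{\rm u}(\varepsilon)=2.$$
*The lower bound holds even if the measurement may depend on the observable.*

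*Sketch of proof.* The upper bound is Theorem 1. For the lower bound, the input carries a classical label that specifies a basis $u_1,\dots,u_m$ and binary observables $W_1,\dots,W_m$. The mechanism measures a random $W_i$ and releases $|u_i\rangle$ together with the randomized outcome. The $W_i$ form two anticommuting families that commute with each other. A well-spread linear combination of them then has normalized trace norm close to $1/\sqrt2$ times its normalized Hilbert–Schmidt norm. This halves the Fisher information available to a private measurement.

### 5.3 Non-Unital Noise: An Unbounded Gain

Let $d=m+1$, with basis $|0\rangle,|1\rangle,\dots,|m\rangle$. We consider the following task.

**Definition 3 (Delayed-query estimation).** Each user holds $(|0\rangle+|v\rangle)/\sqrt2$, where $v$ is an unknown unit vector in the span of $|1\rangle,\dots,|m\rangle$. After all users have released their data, the analyst receives a Hermitian $Q$ on this span with $\|Q\|\le1$. The analyst must estimate $\langle v|Q|v\rangle$ within $1/4$ with probability at least $2/3$, for every $v$ and $Q$.

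One may think of a single photon spread over $m$ modes, in superposition with the vacuum. Define the *conjugate damping mechanism*
$$\mathcal A(\rho)=\operatorname{Tr}(\rho)\,\tau+\frac{t}{2\sqrt m}\sum_{i=1}^m\big(\rho_{i0}|0\rangle\langle i|+\rho_{0i}|i\rangle\langle0|\big),\qquad\tau=\frac12|0\rangle\langle0|+\frac1{2m}\sum_{i=1}^m|i\rangle\langle i|.$$
It resets the populations to those of $\tau$ and keeps a small, conjugated part of each coherence with $|0\rangle$.

**Theorem 3 (Optimal gain of general mechanisms).** *Let $0<\varepsilon\le1$ and let $d$ exceed an absolute constant.*

1. *The mechanism $\mathcal A$ is $\varepsilon$-EA-QDP, has $\kappa(\mathcal A)=d-1$, and solves delayed-query estimation with $\lceil800m/t^2\rceil=O(d/\varepsilon^2)$ users.*
2. *With $\varepsilon$-private measurements, $\Theta(d^{3/2}/\varepsilon^2)$ users are necessary and sufficient. The lower bound allows each user's measurement to depend on public randomness and on all earlier reports.*
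3. *Every unital $\varepsilon$-EA-QDP mechanism needs $\Omega(d^{3/2}/\varepsilon^2)$ users, and every $\varepsilon$-EA-QDP mechanism needs $\Omega(d/\varepsilon^2)$.*

*Consequently $G_\varepsilon(\mathcal A)=\Theta(\sqrt d)$, and the dependence of Theorem 1 on both $d$ and $\kappa$ is optimal.*

*Sketch of proof.* Condition (1) limits an output coherence by the geometric mean of the two populations it connects. The heavy level $|0\rangle$ therefore lets a signal of size $t/\sqrt m$ pass. An observable that exchanges an excitation between two outputs reads $\langle v|Q|v\rangle$ from this signal.

A private measurement reveals only $O(\varepsilon^2/m)$ nats per user about a random sign vector $v$. By the hidden matching bound of [19], a classical record needs $\Omega(\sqrt m)$ nats to answer delayed queries. Theorem 1 transfers this lower bound to quantum outputs.

## 6. Related Work

*Utility of private quantum channels.* The depolarizing channel has optimal fidelity under QLDP [3] and under EA-QDP [1]. Theorem 3 concerns a different utility, for which every unital mechanism is far from optimal. Estimating observables that are chosen after privatization is studied in [3] through private classical shadows.

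*Quantum versus classical outputs.* For classical data under QLDP, quantum outputs give no advantage on binary alphabets [4] but do on larger ones [5]. Yoshida [6] determined the high-privacy ratio of optimal utilities for a class of symmetric utilities on each fixed alphabet. That ratio also approaches $2$ on large alphabets, but it compares two optimal values under a different privacy notion. Our results treat quantum data and replace each individual mechanism for all observables at once.

Bhalerao, Nuradha and Leditzky [7] showed that QLDP channels break entanglement when $\varepsilon\le\ln\frac d{d-1}$. This range shrinks with $d$, and breaking entanglement does not remove the gain: the mechanism in Theorem 2 measures and prepares. Angrisani and Kashefi [8] showed that private measurements are equivalent to quantum statistical queries.

*Quantum XOR games.* The closest precedent for our dichotomy is due to Regev and Vidick [9]. In quantum XOR games, maximally entangled states give a bounded advantage and general entangled states an unbounded one. The spectrum of $\tau$ is the Schmidt spectrum in their separating example. The construction for Theorem 2 adapts the Clifford embedding of Briët, Regev and Saket [10]. It also yields games in which maximal entanglement improves the bias by a factor approaching $2$ (Remark 2). The best factor recorded in [11, Open Problem 3.3] is the real Grothendieck constant, which is below $1.79$.

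*Tools.* The noncommutative Khintchine inequality in trace norm is due to Lust-Piquard and Pisier [12]. Haagerup and Musat [13] obtained Lemma 2 with $\sqrt3$ in place of $\sqrt2$, and obtained $\sqrt2$ for complex phases. We know no published proof of $\sqrt2$ for signs, so we include one. It combines the argument of Latała and Oleszkiewicz [14] with a change of density through the Jordan product, a device also used in [15].

Unbiased private vector reports and coordinatewise information bounds are standard in local privacy [16]. Our variance calculation uses Hoeffding's decomposition [17], whose quantum version appears in [18]. Gosset and Smolin [20] used communication lower bounds to limit classical descriptions of states that answer delayed queries.

## 7. Conclusion

At high privacy, a quantum output under EA-QDP is worth at most two private bits if the noise is unital, and up to order $\sqrt d$ private bits otherwise. Both bounds are optimal. A designer who wants quantum outputs to pay off for statistical tasks should therefore look beyond Pauli noise.

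Our replacement theorem concerns a fixed mechanism on independent copies, followed by a classical answer. It does not address computational efficiency or interactive quantum protocols, and we have not determined the optimal dependence on large $\varepsilon$.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 1

By (1), $J_{\mathcal E}=(I\otimes\omega^{1/2})K(I\otimes\omega^{1/2})$ with $I\le K\le\gamma I$. The partial trace of $J_{\mathcal E}(I\otimes e_k)$ over the output is $A_k^\top$, so $K=\sum_{k\ge0}A_k^\top\otimes e_k$. The term $k=0$ equals $I/w$. Put $H=K-I/w$, and write $H=\sum_{a,b}H_{ab}\otimes|a\rangle\langle b|$ in an eigenbasis of $\omega$, with eigenvalues $\omega_a$. Orthonormality of the $e_k$ gives
$$\Sigma:=\Big(\sum_{k\ge1}A_k^2\Big)^{\!\top}=\sum_{a,b}\sqrt{\omega_a\omega_b}\,H_{ab}H_{ab}^\dagger.$$
We compare $\Sigma$ with the positive operators
$$V=\sum_{a,b}\omega_aH_{ab}H_{ab}^\dagger,\qquad V'=\sum_{a,b}\omega_bH_{ab}H_{ab}^\dagger.$$

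*Bounding $V$.* Trace preservation gives $\sum_a\omega_aK_{aa}=I$. Since the spectrum of $K$ lies in $[1,\gamma]$, we also have $K^2\le(\gamma+1)K-\gamma I$. Hence
$$V=\sum_a\omega_a(K^2)_{aa}-\frac Iw\le\Big(\gamma+1-\gamma w-\frac1w\Big)I\le(\sqrt\gamma-1)^2I.$$

*The bound in terms of $\kappa$.* Since $\omega\le\mathcal E(I/d)\le\gamma\omega$, we have $\omega_b\le\gamma\kappa\,\omega_a$ for all $a,b$. Thus $\Sigma\le\sqrt{\gamma\kappa}\,V$.

*The bound in terms of $d$.* Since $H_{ba}=H_{ab}^\dagger$, we have $\|V'\|\le\operatorname{Tr}V'=\operatorname{Tr}V\le d\|V\|$. By AM–GM,
$$\Sigma\le\tfrac12\big(\sqrt d\,V+V'/\sqrt d\big)\le\sqrt d\,\|V\|\,I.$$

In the setting of Remark 1, the $H_{ab}$ are diagonal. Then $V'=V$ and $\Sigma\le\frac12(V+V')=V$. $\square$

### A.2 Proof of Lemma 2

As $B$ ranges over all choices of Hermitian contractions, the tuples $(\mathbb E[x_kB(x)])_k$ form a compact convex set. Its support function at a Hermitian tuple $(X_k)$ is $\nu:=\mathbb E\|X(x)\|_1$, where $X(x)=\sum_kx_kX_k$. It therefore suffices to prove
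$$\sum_k\operatorname{Tr}X_kA_k\le\sqrt2\,\nu. \tag{3}$$

*A Hilbert–Schmidt inequality.* We first show that, for Hermitian $Y_k$ and $Y(x)=\sum_kx_kY_k$,
$$\sum_k\|Y_k\|_2^2\le2\,\big\|\mathbb E|Y|\big\|_2^2. \tag{4}$$
Let $x^k$ denote $x$ with coordinate $k$ flipped. For a matrix-valued function $F$, put
$$\mathcal Q(F)=\frac14\sum_k\mathbb E\|F(x)-F(x^k)\|_2^2=\sum_{\Lambda\subseteq[r]}|\Lambda|\,\|\hat F(\Lambda)\|_2^2.$$
The function $F=|Y|$ is even, so its Fourier coefficients of degree one vanish. Therefore
$$\mathcal Q(F)\ge2\big(\mathbb E\|F\|_2^2-\|\mathbb EF\|_2^2\big).$$
For Hermitian $U,U'$, splitting into positive and negative parts gives $\operatorname{Tr}UU'\le\operatorname{Tr}|U||U'|$, and hence $\||U|-|U'|\|_2\le\|U-U'\|_2$. Thus
$$\mathcal Q(F)\le\mathcal Q(Y)=\sum_k\|Y_k\|_2^2=\mathbb E\|F\|_2^2.$$
The two bounds on $\mathcal Q(F)$ give (4).

*A change of density.* Fix $\eta>0$. For $R\ge\eta I$, let $Y_k$ be the unique Hermitian solution of $\frac12(RY_k+Y_kR)=X_k$. It depends continuously on $R$, and $\|Y(x)\|_2\le\|X(x)\|_2/\eta$. The map $R\mapsto\eta I+\mathbb E|Y|$ therefore sends the compact convex set
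$$\{R\ge\eta I:\ \|R-\eta I\|_2\le\mathbb E\|X\|_2/\eta\}$$
continuously into itself. By Brouwer's theorem it has a fixed point $R=\eta I+P$, where $P=\mathbb E|Y|$. For this $R$,
$$\nu\ge\mathbb E\operatorname{Tr}[\operatorname{sgn}(Y)X]=\operatorname{Tr}RP\ge\|P\|_2^2.$$
Also $\sum_k\|A_kR\|_2^2\le\|R\|_2^2$. Cauchy–Schwarz and (4) now give
$$\sum_k\operatorname{Tr}X_kA_k=\sum_k\operatorname{Re}\operatorname{Tr}(Y_kA_kR)\le\sqrt2\,\|P\|_2\|R\|_2\le\sqrt{2\nu}\,(\sqrt\nu+\eta\sqrt d).$$
Letting $\eta\to0$ proves (3). $\square$

### A.3 Proof of Theorem 1

*The measurement.* By Lemmas 1 and 2 there are Hermitian contractions with $\mathbb E[x_kB(x)]=A_k/(\sqrt2h)$. Let $\mathcal M$ be the corresponding one-bit measurement, with $x$ uniform.

*One output.* For $T=\sum_{k\ge0}c_ke_k$, define
$$(LT)(x,b)=\frac{c_0}{\sqrt w}+\frac{\sqrt2h}{t}\,b\sum_{k\ge1}c_kx_k.$$
Then $LI=1$. Since $\mathbb E_\rho[bx_k]=t\operatorname{Tr}(\rho A_k)/(\sqrt2h)$, we have $\mathbb E_\rho LT=\operatorname{Tr}[T\mathcal E(\rho)]$. Since $x$ is uniform and $b^2=1$,
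$$\operatorname{Var}_\rho LT\le\frac{2h^2}{t^2}\sum_{k\ge1}c_k^2\le C\|T\|_\omega^2.$$
Here we used $(\sqrt\gamma-1)/t=(\gamma+1)/(\sqrt\gamma+1)\le\sqrt\gamma$.

Fix $\rho$ and put $\sigma=\mathcal E(\rho)\ge\omega$. Let $\mathcal H_0$ be the space of Hermitian $T$ with $\operatorname{Tr}\sigma T=0$. Then
$$\mathbb E_\rho LT=0,\qquad\mathbb E_\rho(LT)^2\le C\|T\|_\sigma^2\qquad(T\in\mathcal H_0). \tag{5}$$

*Many outputs.* Averaging $T$ over permutations of the $n$ outputs preserves its mean and cannot increase its variance, so assume that $T$ is symmetric. Define $f_T$ as the average of the symmetric function $L^{\otimes n}T$ over all $n$-element subsets of the $N$ reports. This definition is linear in $T$ and does not involve $\rho$.

To analyze $f_T$ at $\rho$, note that the decomposition $\mathbb RI\oplus\mathcal H_0$ is orthogonal for $\langle\cdot,\cdot\rangle_\sigma$, with $\|I\|_\sigma=1$. Thus
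$$T=\mu_T(\rho)I+\sum_{j=1}^n\ \sum_{\Lambda\subseteq[n],\,|\Lambda|=j}T_j^{(\Lambda)},$$
where $T_j\in\mathcal H_0^{\otimes j}$ is symmetric and $T_j^{(\Lambda)}$ acts on the outputs in $\Lambda$. By orthogonality,
$$\sum_{j\ge1}\binom nj\|T_j\|_{\sigma^{\otimes j}}^2=\|T-\mu_T(\rho)I\|_{\sigma^{\otimes n}}^2\le v_T(\rho).$$

Let $g_j=L^{\otimes j}T_j$. By (5), $g_j$ has mean zero in each argument. Norms of operators between Hilbert spaces multiply under tensor products, so $\mathbb E_\rho g_j^2\le C^j\|T_j\|_{\sigma^{\otimes j}}^2$. Counting subsets gives
$$f_T=\mu_T(\rho)+\sum_{j=1}^n\frac{\binom nj}{\binom Nj}\sum_{\Lambda\subseteq[N],\,|\Lambda|=j}g_j(y_\Lambda).$$
The terms $g_j(y_\Lambda)$ are centered and mutually orthogonal. Using $\binom nj/\binom Nj\le(n/N)^j$ and $Cn\le N$, we obtain
$$\operatorname{Var}_\rho f_T\le\sum_{j\ge1}\Big(\frac{Cn}N\Big)^j\binom nj\|T_j\|_{\sigma^{\otimes j}}^2\le\frac{Cn}N\,v_T(\rho).\qquad\square$$

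### A.4 Proof of Corollary 1

*Estimation.* Let the estimator be a measurement $\{E_z\}$ with vector outcomes $z$, and apply Theorem 1 to $T_j=\sum_zz_jE_z$. For every real vector $u$, operator Jensen gives $(\sum_ju_jT_j)^2\le\sum_z(u\cdot z)^2E_z$. Linearity of $T\mapsto f_T$ then gives the covariance bound.

*Testing.* Let $0\le T\le I$ be the accepting operator, so $v_T\le1/4$. Accept when $f_T>1/2$. By Chebyshev's inequality the error is at most $9Cn/N\le1/3$.

*Relative entropy.* Put $\rho_s=\rho'+s(\rho-\rho')$ and $\Delta=\mathcal E(\rho-\rho')$. Taylor's formula gives
$$D(\mathcal E(\rho)\|\mathcal E(\rho'))=\int_0^1(1-s)\sum_{a,b}|\Delta_{ab}|^2\,\frac{\ln\sigma_a-\ln\sigma_b}{\sigma_a-\sigma_b}\,ds,$$
where the sum is taken in an eigenbasis of $\sigma=\mathcal E(\rho_s)$. The logarithmic mean is at least the geometric mean. The sum is therefore at most
$$k:=\operatorname{Tr}T\Delta=\|T\|_\sigma^2,\qquad T=\sigma^{-1/2}\Delta\sigma^{-1/2}\in\mathcal H_0.$$
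Let $p=\mathcal M(\rho_s)$ and $\delta=\mathcal M(\rho-\rho')$. Unbiasedness, Cauchy–Schwarz and (5) give
$$k=\sum_y\delta_y\,(LT)(y)\le\Big(Ck\sum_y\delta_y^2/p_y\Big)^{1/2}.$$
Thus $k\le C\sum_y\delta_y^2/p_y$. The last sum is the integrand in the same formula for $\mathcal M$. $\square$

### A.5 Proof of Theorem 2

Only the lower bound remains.

*The mechanism.* Fix $m\ge2$. By Carathéodory's theorem there is a finitely supported distribution on orthonormal bases $(u_i)$ of $\mathbb C^m$ that agrees with Haar measure on polynomials of degree at most four in the projectors $|u_i\rangle\langle u_i|$. A label $\ell$ consists of such a basis and an independent uniform coloring $\chi\in\{1,2\}^m$. Let $p_\ell>0$ be its probability and let $P_{\ell i}=|u_i\rangle\langle u_i|$.

Let $\Gamma_1,\dots,\Gamma_m$ be anticommuting Hermitian unitaries on $\mathbb C^g$. Put $W_{\ell i}=\Gamma_i\otimes I$ if $\chi_i=1$, and $W_{\ell i}=I\otimes\Gamma_i$ otherwise. These operators are traceless and satisfy $\operatorname{Tr}W_{\ell i}W_{\ell j}=g^2\delta_{ij}$. On the input space $\bigoplus_\ell\mathbb C^g\otimes\mathbb C^g$, define
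$$\mathcal E(\rho)=\frac1{2m}\Big(\operatorname{Tr}(\rho)I+t\sum_{\ell,i}\operatorname{Tr}(\rho_{\ell\ell}W_{\ell i})\,P_{\ell i}\otimes Z\Big),$$
where $Z$ is the Pauli matrix. The Choi matrix is $(I+tU)/(2m)$, where $U=\bigoplus_\ell\sum_iW_{\ell i}^\top\otimes P_{\ell i}\otimes Z$ is a Hermitian unitary. Hence $\mathcal E$ is a unital channel, and it satisfies (1) with $\omega=(1-t)I/(2m)$.

*A family of inputs.* Let $q=m^2-1$, and choose traceless Hermitian $c_1,\dots,c_q$ on $\mathbb C^m$ with $\operatorname{Tr}c_kc_l=(m+1)\delta_{kl}$. For $\theta\in\mathbb R^q$, put $c=\sum_k\theta_kc_k$ and $a_{\ell i}=\operatorname{Tr}cP_{\ell i}$, and define
$$X_\theta=\bigoplus_\ell\frac{p_\ell}{g^2}\sum_ia_{\ell i}W_{\ell i},\qquad\rho_\theta=\bigoplus_\ell\frac{p_\ell}{g^2}I+X_\theta.$$
For small $\theta$, the operator $\rho_\theta$ is a state. The Haar moment formulas give
$$\mathbb E_\ell\sum_ia_{\ell i}P_{\ell i}=\frac c{m+1},\qquad\mathbb E_\ell a_{\ell i}^2=\frac{|\theta|^2}m,\qquad\mathbb E_\ell a_{\ell i}^4=\frac{3(\operatorname{Tr}c^2)^2+6\operatorname{Tr}c^4}{m(m+1)(m+2)(m+3)}\le\frac{9|\theta|^4}{m^2}.$$

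Let $\alpha_j^2=\sum_{i:\chi_i=j}a_{\ell i}^2$, with $\alpha_j\ge0$. The operator $\sum_ia_{\ell i}W_{\ell i}$ has eigenvalues $\pm\alpha_1\pm\alpha_2$ with equal multiplicities. Their average absolute value is $\max(\alpha_1,\alpha_2)$. Averaging over the coloring gives $\mathbb E(\alpha_1^2-\alpha_2^2)^2=\mathbb E\sum_ia_{\ell i}^4$. Consequently,
$$\|X_\theta\|_1^2\le\mathbb E\max(\alpha_1^2,\alpha_2^2)=\frac12\mathbb E\big(\alpha_1^2+\alpha_2^2+|\alpha_1^2-\alpha_2^2|\big)\le\frac12\Big(1+\frac3{\sqrt m}\Big)|\theta|^2. \tag{6}$$

*The quantum observable.* We have $\mathcal E(\rho_\theta)=\frac1{2m}\big(I+\frac t{m+1}c\otimes Z\big)$. The observables $T_k=(m/t)\,c_k\otimes Z$ have means $\theta_k$. At $\theta=0$ their covariance matrix is $I/\phi$, where $\phi=t^2/(m(m+1))$. For $n\ge2$, the observable
$$T=\binom n2^{-1}\sum_{i<j}\sum_kT_k^{(i)}T_k^{(j)}$$
therefore has mean $|\theta|^2$, and its variance at $\theta=0$ is $q\big/\big(\binom n2\phi^2\big)$.

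*The classical bound.* For any $\varepsilon$-private measurement, the outcome law has the form $p_\theta(y)=p_0(y)(1+\theta\cdot s(y))$. Since $X_\theta$ is traceless, (2) gives $|\theta\cdot s(y)|\le\frac t{1-t}\|X_\theta\|_1$. By (6),
$$|s(y)|^2\le\beta:=\frac{t^2}{2(1-t)^2}\Big(1+\frac3{\sqrt m}\Big).$$
Rotate the coordinates of $\theta$ so that $\mathbb E_0[ss^\top]$ is diagonal, with entries $F_k$. Then $\sum_kF_k\le\beta$.

Suppose that a function $f$ of $N$ reports has mean $|\theta|^2$ near zero. Comparing coefficients of $\theta_k^2$ gives $\mathbb E_0[fH_k]=1$, where $H_k=\sum_{i<j}s_k(y_i)s_k(y_j)$. The $H_k$ are centered and orthogonal, with $\mathbb E_0H_k^2=\binom N2F_k^2$. In particular, $F_k>0$. Bessel's inequality and convexity give
$$\operatorname{Var}_0f\ge\binom N2^{-1}\sum_kF_k^{-2}\ge\binom N2^{-1}\frac{q^3}{\beta^2}.$$
Reproducing $T$ thus requires $\binom N2\ge\binom n2(q\phi/\beta)^2$, and hence
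$$\frac N{n-1}\ge\frac{q\phi}\beta=2(1-t)^2\,\frac{1-1/m}{1+3/\sqrt m}.$$
Let $n\to\infty$ and then $m\to\infty$, and use $1-t\ge e^{-\varepsilon}$. $\square$

*Remark 2 (Quantum XOR games).* Let $X_k$ denote $X_\theta$ at the $k$-th coordinate vector. Consider the game $\sum_kX_k\otimes X_k$, up to normalization. By Cauchy–Schwarz and (6), its unentangled bias is at most $\frac12(1+3/\sqrt m)$. With a maximally entangled state of dimension $m$, the observables $\bigoplus_\ell\sum_iW_{\ell i}\otimes P_{\ell i}$ and $\bigoplus_\ell\sum_iW_{\ell i}\otimes P_{\ell i}^\top$ achieve bias $\sum_k\operatorname{Tr}c_k^2/(m(m+1)^2)=1-1/m$.

### A.6 Proof of Theorem 3

*Privacy.* The map $\mathcal A$ preserves trace, and
$$J_{\mathcal A}=(I\otimes\tau^{1/2})(I+tU)(I\otimes\tau^{1/2}),\qquad U=\sum_{i=1}^m\big(|i0\rangle\langle0i|+|0i\rangle\langle i0|\big).$$
Since $\|U\|=1$, the map is completely positive and satisfies (1) with $\omega=(1-t)\tau$. Also $\mathcal A(I)=d\tau$, so $\kappa(\mathcal A)=m$.

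*The quantum estimator.* Let bars denote entrywise complex conjugation, and put $\lambda=t/(4\sqrt m)$. Each output is
$$\sigma=\tau+\lambda\big(|0\rangle\langle\bar v|+|\bar v\rangle\langle0|\big).$$
Define the two-output observable
$$O=\sum_{i,j=1}^m\bar Q_{ij}\big(|i0\rangle\langle0j|+|0i\rangle\langle j0|\big).$$
It is Hermitian, invariant under exchanging the two outputs, and has norm at most $1$. Direct calculation gives
$$O_1:=\operatorname{Tr}_2[O(I\otimes\sigma)]=\lambda\big(\bar Q|\bar v\rangle\langle0|+|0\rangle\langle\bar v|\bar Q\big),\qquad\operatorname{Tr}[O\sigma^{\otimes2}]=2\lambda^2\langle v|Q|v\rangle.$$
The analyst measures the unbiased observable
$$T=\frac1{2\lambda^2}\binom n2^{-1}\sum_{i<j}O^{(ij)}.$$
Terms on disjoint pairs are uncorrelated. Terms sharing one output have covariance $\operatorname{Var}_\sigma O_1\le\lambda^2$, and each term has variance at most $1$. Hence
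$$v_T\le\frac{2(n-2)\lambda^2+1}{4\lambda^4\binom n2}\le\frac1{n\lambda^2}+\frac1{(n\lambda^2)^2}.$$
If $n\ge800m/t^2$, then $n\lambda^2\ge50$ and $v_T<1/48$. Chebyshev's inequality proves part 1. Applying Theorem 1 to $T$ proves the upper bound in part 2.

*Information in the reports.* By discarding at most three levels, assume that $4$ divides $m$. Let $z\in\{\pm1\}^m$ be uniform, let $v=z/\sqrt m$, and denote the input vector by $\psi_z$. Let $\Pi$ be the transcript of an adaptive protocol with $N$ users, including its public randomness, and let $P_z$ be its law given $z$. We write $z^j$ for $z$ with coordinate $j$ flipped.

For a Hermitian contraction $B$, put
$$\Delta_j(B):=\langle\psi_z|B|\psi_z\rangle-\langle\psi_{z^j}|B|\psi_{z^j}\rangle=2\sqrt{\tfrac2m}\,z_j\operatorname{Re}\langle j|B|\psi_z\rangle-\tfrac2mB_{jj}.$$
The triangle inequality in $\ell_2$ gives $\sum_j\Delta_j(B)^2\le(2\sqrt2+2)^2/m\le24/m$. Relative entropy is at most the $\chi^2$-divergence, so by (2) every private measurement satisfies
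$$\sum_jD\big(\mathcal M(\psi_z)\|\mathcal M(\psi_{z^j})\big)\le\frac{t^2}{1-t}\sum_yq_y\sum_j\Delta_j(B_y)^2\le\frac{6(\gamma-1)^2}m.$$
In the chain rule for $D(P_z\|P_{z^j})$, the history is drawn from $P_z$ for every $j$. This bound therefore applies to each user in turn. Independence of the coordinates of $z$ and convexity of relative entropy now give
$$\mathrm I(z;\Pi)\le\sum_j\mathrm I(z_j;\Pi\mid z_{-j})\le\mathbb E_z\sum_jD(P_z\|P_{z^j})\le\frac{6N(\gamma-1)^2}m. \tag{7}$$

*Information required by the task.* Let $E$ be a uniformly random matching with $m/4$ edges on $[m]$, independent of $z$ and $\Pi$. Write $z_E=(z_iz_j)_{\{i,j\}\in E}$. We use the following case of the main technical theorem of [19].

> There is a constant $c_0>0$ such that, for all large $m$, the following holds. If $z$ is uniform on a set of size at least $2^{m-c_0\sqrt m}$, then the total variation distance of $z_E$ from uniform, averaged over $E$, is at most $1/12$.

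Put $k=\lfloor c_0\sqrt m\rfloor$. A distribution with density at most $2^k$ relative to uniform is a mixture of uniform distributions on sets of size $2^{m-k}$. The conclusion therefore holds for all such distributions.

Let $g_\pi$ be the density of $z$ given $\Pi=\pi$, relative to uniform. Put $\delta_\pi=\Pr[g_\pi(z)>2^{k-1}\mid\Pi=\pi]$. Since $u\ln u\ge-1$, we have $\mathbb E(\ln g_\Pi(z))_+\le\mathrm I(z;\Pi)+1$. Markov's inequality gives
$$\mathbb E\delta_\Pi\le\frac{\mathrm I(z;\Pi)+1}{(k-1)\ln2}. \tag{8}$$
If $\delta_\pi\le1/2$, conditioning on $g_\pi(z)\le2^{k-1}$ moves the posterior by $\delta_\pi$ in total variation and makes its density at most $2^k$. Thus, given $\Pi=\pi$, the average distance of $z_E$ from uniform is at most $1/12+2\delta_\pi$. This bound is trivial when $\delta_\pi>1/2$.

Draw an independent uniform sign $b$, put $\xi=b\,z_E$, and give the analyst the query
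$$Q=\sum_{\{i,j\}\in E}\xi_{ij}\big(|i\rangle\langle j|+|j\rangle\langle i|\big).$$
Then $\|Q\|=1$ and $\langle v|Q|v\rangle=b/2$, so a successful estimate determines $b$. For either value of $b$, the analyst's view $(\Pi,E,\xi)$ is within total variation distance $1/12+2\mathbb E\delta_\Pi$ of the view in which $\xi$ is independent and uniform. The probability of finding $b$ is therefore at most $1/2+1/12+2\mathbb E\delta_\Pi$.

Success probability $2/3$ forces $\mathbb E\delta_\Pi\ge1/24$. By (8), $\mathrm I(z;\Pi)=\Omega(\sqrt m)$. By (7), $N=\Omega(m^{3/2}/\varepsilon^2)$, which completes part 2.

*Other mechanisms.* Suppose that an $\varepsilon$-EA-QDP mechanism solves the task with $n$ users. For each $Q$, it then decides whether $\langle v|Q|v\rangle$ equals $1/2$ or $-1/2$. By Corollary 1, so do $\lceil27Cn\rceil$ reports of a private measurement that does not depend on $Q$. The preceding lower bound used only this decision problem, so $Cn=\Omega(d^{3/2}/\varepsilon^2)$. For $\varepsilon\le1$, we have $C=O(1)$ for unital mechanisms and $C=O(\sqrt d)$ in general. This proves part 3.

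Finally, parts 1 and 2 give $G_\varepsilon(\mathcal A)=\Omega(\sqrt d)$, and Theorem 1 gives the matching upper bound. $\square$
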